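# Exact Order of the Compound Decision Regret of Universal Denoising on Balanced Channels

Claude

*Autonomous unpublished manuscript*

*denoising, universal algorithms, individual sequences, compound decision problem, minimax regret*

## Abstract

We compare universal denoisers for a known discrete memoryless channel on $M$ symbols with the $k$-th order sliding window rule of least expected loss on the noiseless sequence. The sequence length $n$ tends to infinity with $k\ge1$ fixed, and the constants in our bounds do not depend on $k$. We show that if the channel matrix is invertible and has positive entries, then regret $O(M^k/\sqrt{kn})$ is achievable.

Suppose also that the channel is balanced, meaning that some input distribution of full support produces a uniform output, and that the loss is non-trivial. We then prove a matching lower bound. Under the same conditions, every denoiser that selects a $k$-th order rule from the data, including the Discrete Universal Denoiser (DUDE), has regret $\Omega(M^k/\sqrt n)$. Such denoisers therefore miss the optimum by a factor of order at least $\sqrt k$, even on the binary symmetric channel with Hamming loss.

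## 1 Introduction

A denoiser observes the output of a noisy channel and estimates the input. Weissman *et al.* [1] introduced the DUDE for known invertible discrete memoryless channels. They showed that on every input sequence its expected loss exceeds that of the best $k$-th order sliding window rule by $O(\sqrt{kM^{2k}/n})$.

There are two ways to choose the best rule. It may be tuned to both the noiseless and the noisy sequence, which defines a regret $\hat R_k$. Or it may be tuned to the noiseless sequence alone, which defines a smaller regret $\bar R_k$. The second is Johns' extension [5] of the benchmark of compound decision theory [3, 4], and it is the subject of this paper.

Viswanathan and Ordentlich [2] proved lower bounds on both regrets. Let $\pi_a$ be the columns of the channel matrix, $\odot$ the componentwise product, and $\mathbf P^*$ an input distribution at which two essentially different decisions are Bayes-optimal. Their Theorems 6 and 8 state that, as $n\to\infty$, every denoiser has

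$$\hat R_k\gtrsim\frac1{\sqrt n}\Big(\sum_a\sqrt{\mathbf P^{*T}\pi_a}\Big)^{2k},\qquad \bar R_k\gtrsim\frac1{\sqrt n}\Big(\sum_a\sqrt{\mathbf P^{*T}(\pi_a\odot\pi_a)}\Big)^{k}.\tag{1}$$

They conjectured that the exponent in the second bound can be doubled. Their bounds show that the DUDE is optimal up to a factor depending on $k$.

We determine how far the second bound can be improved. For invertible channels with positive entries that are balanced, and for non-trivial losses, the least possible $\bar R_k$ has order $M^k/\sqrt{kn}$ as $n\to\infty$. This is exponentially larger than the conjectured bound. It is also smaller than $M^k/\sqrt n$, the usual cost of learning $M^{2k}$ decisions from $n$ samples. We show that every denoiser which learns a $k$-th order rule and applies it pays at least that usual cost.

The earlier upper bounds known to us, for this problem and its sequential and twice-universal versions [1, 5, 6, 7], do not give this saving. Yu and Verdú [8] found experimentally that two-sided conditional distributions derived from one-sided models can outperform the counts used by the DUDE. That observation is related in spirit, but it is not a minimax bound. The tools that we borrow are credited where they are used.

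Section 2 sets up notation and Section 3 states the main result. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 discusses consequences and limitations. The Appendix constructs the source used for the lower bounds.

## 2 Notation

The input, output and reconstruction alphabet is $\mathcal A$, of size $M\ge2$. The channel matrix is $\mathbf\Pi$ and the loss matrix is $\mathbf\Lambda$. Throughout, $\mathbf\Pi$ is invertible and

$$\delta\stackrel{\rm def}{=}\min_{x,a}\mathbf\Pi(x,a)>0 .$$

For any input distribution, the conditional probability of an output symbol, given any other output symbols, then lies in $[\delta,1-\delta]$.

Such a channel is *balanced* if some strictly positive input distribution $\mathbf P_u$ produces the uniform output distribution. The loss is *non-trivial* if no column of $\mathbf\Lambda$ is entrywise less than or equal to all the others. For channels with positive entries, this is the condition called neutralizability in [2].

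The *window* at site $i$ of a string $z$ is $v_i(z)=z_{i-k}^{i+k}$. We write a window as $v=(\mathbf c,a)$, where $a$ is its central symbol and the *context* $\mathbf c$ is the rest. There are

$$d=M^{2k+1}$$

possible windows. The string $z^{i\to a}$ is $z$ with $z_i$ replaced by $a$.

Let $\mathcal S$ be the set of maps $s:\mathcal A\to\mathcal A$. A *window rule* $f$ assigns an element of $\mathcal S$ to each context and outputs $f(\mathbf c_i(z))(z_i)$ at site $i$. A *denoiser* is any map $\hat X^n:\mathcal A^n\to\mathcal A^n$. It is a *selecting denoiser* if, for each $z^n$, its output on the sites $k<i\le n-k$ agrees with some window rule, which may depend on $z^n$. The DUDE with parameter $k$ is a selecting denoiser.

Let $L_{\hat X^n}(x^n,z^n)$ be the average of $\mathbf\Lambda(x_i,\hat X^n(z^n)[i])$ over $k<i\le n-k$. The regret is

$$\bar R_k(\hat X^n)=\max_{x^n}\Big\{E\,L_{\hat X^n}(x^n,Z^n)-\min_fE\,L_f(x^n,Z^n)\Big\}.$$

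The regret $\hat R_k$ has the minimum inside the expectation. Let $\bar R^*_{k,n}$ be the minimum of $\bar R_k$ over all denoisers, and $\bar R^{\rm sel}_{k,n}$ its minimum over selecting denoisers.

We use the standard unbiased loss estimate (see [1, 9]),

$$\ell_s(a)=\sum_x\mathbf\Pi^{-1}(a,x)\sum_b\mathbf\Pi(x,b)\mathbf\Lambda(x,s(b)).$$

At site $i$, any denoiser applies to $Z_i$ a map $s\in\mathcal S$ determined by the other output symbols. Its expected loss there equals $E\,\ell_s(Z_i)$. We rescale $\mathbf\Lambda$ so that $|\ell_s(a)|\le1/4$.

The letters $c,C$ denote positive constants that depend only on $(\mathbf\Pi,\mathbf\Lambda)$ and may change from line to line. A subscript $k$ allows dependence on $k$. The Euclidean norm is $|\cdot|$, and sd denotes standard deviation.

## 3 Main Result

**Theorem 1.** Let $\mathbf\Pi$ be invertible with positive entries. There are $c,C>0$ such that the following hold for every $k\ge1$.

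(a) For any loss,
$$\limsup_{n\to\infty}\sqrt n\,\bar R^*_{k,n}\le C\,\frac{M^k}{\sqrt k}.$$

(b) If the channel is balanced and the loss is non-trivial,
$$\liminf_{n\to\infty}\sqrt n\,\bar R^*_{k,n}\ge c\,\frac{M^k}{\sqrt k}.$$

(c) Under the assumptions of (b),
$$\liminf_{n\to\infty}\sqrt n\,\bar R^{\rm sel}_{k,n}\ge c\,M^k .$$

**Example 1.** Every invertible doubly stochastic channel with positive entries is balanced. In particular, consider the binary symmetric channel with crossover probability in $(0,1/2)$ and Hamming loss. The minimax regret has order $2^k/\sqrt{kn}$, while the regret of the DUDE is $\Omega(2^k/\sqrt n)$. □

The following description of the upper bound is only a guide to the proof. Regret arises at contexts where two decisions are nearly tied. A tie is a linear relation among the probabilities of strings that differ at one site. When a string has many nearly tied sites, averaging these relations gives a less noisy estimate of its probability. The estimate may be biased. However, a bias means that some ties are broken by longer contexts, and a denoiser that is not confined to a window rule can profit from this.

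For $k$ in any bounded range, (a) follows from the bound for the DUDE in [1], and (b) and (c) follow from (1). We therefore assume below that $k$ exceeds a constant.

## 4 Upper Bound

### 4.1 A Gaussian problem

Fix $1\le m\le k/4$. A *block* is a string $z\in\mathcal Z=\mathcal A^{\{1-k,\dots,m+k\}}$. Its *core* is the set of sites $1,\dots,m$, and it *contains* the windows $v_1(z),\dots,v_m(z)$.

A *line* is a set $e=e_i(z)=\{z^{i\to a}:a\in\mathcal A\}$ with $i$ in the core. It has a context $\mathbf c(e)=\mathbf c_i(z)$. For $\theta\in\mathbb R^{\mathcal Z}$, put $\theta_e=(\theta_{z^{i\to a}})_{a\in\mathcal A}$.

An *action* $u$ assigns to each line a distribution $u_e$ on $\mathcal S$, and has loss

$$\mathcal L(u,\theta)=\sum_e\sum_su_e(s)\langle\ell_s,\theta_e\rangle .$$

If $\theta$ is the distribution of a noisy block, this is the expected total loss on the core. Window rules are particular actions.

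**Theorem 2.** Let $k$ be sufficiently large, and let $q$ be the channel output distribution of any input distribution on $\mathcal Z$. There is a measurable map $u$ from $\mathbb R^{\mathcal Z}$ to actions such that, for every $\theta\in\mathbb R^{\mathcal Z}$ and $Y\sim\mathcal N(\theta,\operatorname{diag}q)$,

$$E\,\mathcal L(u(Y),\theta)-\min_f\mathcal L(f,\theta)\le C\sqrt d .$$

The bound does not grow with $m$, although the loss is summed over $m$ sites. This is the source of the factor $\sqrt k$.

### 4.2 Overlapping windows

All windows of a block cover the interval $I_0=[m-k,k+1]$. Call $z$ *bad* if, for some $0<r<2m$, we have $z_p=z_{p+r}$ for all but at most two integers $p$ with $|p|\le k/2$. Otherwise call $z$ *good*.

Badness imposes at least $k-2$ equalities inside $I_0$. For large $k$, the number of windows contained in bad blocks is therefore at most

$$2m^2(k+2)^2M^{-(k-2)}d\le d/m^2.\tag{2}$$

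Let $\mathcal F(z)$ be the set of blocks that have a window in common with $z$. Let $\mathcal B(y)$ be the union of the lines through $y$.

**Lemma 3.** Let $z$ be good. For each $y\in\mathcal F(z)$, the shift $i-j$ is the same for all pairs with $v_i(z)=v_j(y)$. Moreover, the sets $\mathcal B(y)$, $y\in\mathcal F(z)$, are pairwise disjoint.

**Proof** Let $y,y'\in\mathcal F(z)$ arise with shifts $r\le r'$. Then $y_p=z_{p+r}$ and $y'_p=z_{p+r'}$ for $p\in I_0$. Suppose that $\mathcal B(y)$ meets $\mathcal B(y')$. Then $y$ and $y'$ differ in at most two sites, all in the core.

Since $I_0+r\supseteq[-k/2,k/2]$, the inequality $r<r'$ would make $z$ bad. Hence $r=r'$. The two blocks then agree on $I_0$, which includes the core, so $y=y'$. This proves both claims. □

In particular, the $m$ windows of a good block are distinct. Let $[v]$ be the set of good blocks containing $v$. For good $z,y$, let $\kappa(z,y)$ be the number of their common windows. Given weights $w_v\in[0,1]$, put

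$$D_z=1+\sum_{i=1}^mw_{v_i(z)},\qquad\nu_z=q_z/D_z .$$

The next lemma uses the channel noise to show that blocks with one common window seldom have many.

**Lemma 4.** For all such weights and every set $U$ of good blocks,

$$\sum_vw_v\max_{z\in[v]}\sum_{y\in[v]\cap U}\nu_y\,\kappa(z,y)\le C\sqrt{q(U)} .$$

**Proof** Fix a maximizer $z(v)$ for each non-empty $[v]$. For a block $y$, write $w_j=w_{v_j(y)}$. Let $I^+_{j,l}$ indicate that the $l$ symbols following $v_j(y)$ in $y$ equal the $l$ symbols following this window in $z(v_j(y))$. It is zero if either string does not exist. Define $I^-_{j,l}$ in the same way with preceding symbols.

By the uniqueness of the shift in Lemma 3, the left side is at most

$$\sum_{y\in U}q_y\Big(1+\sum_{l\ge1}(S^+_l+S^-_l)\Big),\qquad S^\pm_l=\frac1{D_y}\sum_jw_jI^\pm_{j,l}\in[0,1].$$

Draw $y$ from $q$ and read it from left to right. Put $\epsilon_l=(1-\delta)^l$. After site $j+k$ has been read, $w_j$ and $D^{(j)}=1+\sum_{i\le j}w_i$ are known, and $I^+_{j,l}$ has conditional mean $p_j\le\epsilon_l$.

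Restrict $j$ to one residue class modulo $l$. The partial sums $N_j$ of the terms $w_j(I^+_{j,l}-p_j)/D^{(j)}$ form a martingale. Its second moment is at most $\epsilon_l$, because $\sum_jw_j/(D^{(j)})^2\le1$. Summation by parts gives

$$\Big|\sum_jw_j(I^+_{j,l}-p_j)\Big|\le2D_y\max_j|N_j|.$$

By Doob's inequality, applied to each of the $l$ classes, $ES^+_l\le\epsilon_l+4l\sqrt{\epsilon_l}$. Reading from right to left gives the same bound for $S_l^-$. Finally, $\sum_{y\in U}q_yS^\pm_l\le(q(U)\,ES_l^\pm)^{1/2}$, which we sum over $l$. □

Now fix $\Delta\in[-\frac12,\frac12]^{\mathcal A}$ and numbers $\omega_{\mathbf c}\in[0,2]$. Take $w_{(\mathbf c,a)}=\omega_{\mathbf c}\Delta(a)^2$, and define the linear forms

$$\beta_z=\sum_{i=1}^m\omega_{\mathbf c_i(z)}\Delta(z_i)\langle\Delta,\theta_{e_i(z)}\rangle,\qquad\eta_z=\beta_z/D_z.\tag{3}$$

They involve only coordinates in $\mathcal B(z)$. For a linear form $g=\sum_yg_y\theta_y$, let $\|g\|_q^2=\sum_yg_y^2q_y$.

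The coefficient of $\theta_z$ in $\beta_z$ is $D_z-1$. Every other coefficient on the line $e_i(z)$ has square at most $w_{v_i(z)}$, and that line has $q$-mass at most $q_z/\delta$. Hence

$$\|\theta_z-\eta_z\|_q^2\le\nu_z/\delta,\qquad\|\eta_z\|_q^2\le4q_z/\delta.\tag{4}$$

When $\theta$ is random, define, for a random variable $h$,

$$\mathsf V(h)^2=\sum_y\operatorname{Cov}(h,\theta_y)^2/q_y .$$

Then $|\operatorname{Cov}(h,g)|\le\mathsf V(h)\|g\|_q$ for every linear form $g$.

**Lemma 5.** Let $\theta$ be a bounded random vector and let $\zeta_v\ge0$ be arbitrary numbers. Put

$$\rho_z=\frac{\mathsf V(\beta_z)}{q_z},\qquad\gamma_z=\frac1{D_z}\sum_{i=1}^m\zeta^2_{v_i(z)}w_{v_i(z)}.$$

For every set $U$ of good blocks,

$$\sum_v\zeta_v\sqrt{w_v}\;\operatorname{sd}\Big(\sum_{z\in[v]\cap U}\eta_z\Big)\le C\,q(U)^{1/8}\Big(\sum_v\zeta_v^2\cdot\sum_{z\in U}q_z\gamma_z\cdot\sum_{z\in U}q_z\rho_z^2\Big)^{1/4}.$$

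**Proof** Let $\mu_v=w_v\sum_{z\in[v]\cap U}\nu_z$, and omit the windows with $\mu_v=0$. Note that $\sum_v\zeta_v^2\mu_v=\sum_{z\in U}q_z\gamma_z$. Two applications of the Cauchy–Schwarz inequality bound the left side by

$$\Big(\sum_v\zeta_v^2\cdot\sum_{z\in U}q_z\gamma_z\Big)^{1/4}H^{1/2},\qquad H=\sum_v\frac{w_v}{\sqrt{\mu_v}}\operatorname{Var}\Big(\sum_{z\in[v]\cap U}\eta_z\Big).$$

For $z,y\in U$, let $J(z,y)$ be the sum of $w_v/\sqrt{\mu_v}$ over their common windows. Since $J$ is symmetric,

$$H=\sum_{z,y\in U}J(z,y)\operatorname{Cov}(\eta_z,\eta_y)=\sum_{z,y\in U}\frac{2J(z,y)}{D_z+D_y}\operatorname{Cov}(\beta_z,\eta_y).$$

Using $(D_z+D_y)^2\ge4D_zD_y$, we obtain

$$H^2\le\Big(\sum_{z,y\in U}J(z,y)^2\nu_z\nu_y\Big)\Big(\sum_{z\in U}\sum_{y\in\mathcal F(z)}\frac{\operatorname{Cov}(\beta_z,\eta_y)^2}{q_zq_y}\Big).$$

The first factor is at most

$$\sum_v\frac{w_v^2}{\mu_v}\sum_{z,y\in[v]\cap U}\nu_z\nu_y\kappa(z,y),$$

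which is at most $C\sqrt{q(U)}$ by Lemma 4. For the second factor, (4) gives

$$\frac{\operatorname{Cov}(\beta_z,\eta_y)^2}{q_y}\le C\sum_{x\in\mathcal B(y)}\frac{\operatorname{Cov}(\beta_z,\theta_x)^2}{q_x}.$$

By Lemma 3 the sets $\mathcal B(y)$, $y\in\mathcal F(z)$, are disjoint. So the second factor is at most $C\sum_{z\in U}q_z\rho_z^2$. □

### 4.3 Proof of Theorem 2

*Reduction to a prior.* It suffices to bound the Bayes regret $r$ for every finitely supported prior on $\theta$. Indeed, the measurable maps $u$ form a convex weak-$*$ compact subset of $L^\infty$, on which the regret at each $\theta$ is affine and continuous. The minimax theorem then gives one map for any finite set of values of $\theta$, and compactness gives one for all values.

Fix such a prior. We may assume $r\ge0$. Let $f^*$ be an optimal window rule for $\theta$.

We reveal the observation gradually, as in stochastic localization [10]. Let

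$$Y_t=t\theta+(\operatorname{diag}q)^{1/2}\mathbf B_t,\qquad0\le t\le1,$$

where $\mathbf B$ is a standard Brownian motion. A subscript $t$ on $E$, Cov, sd or $\mathsf V$ denotes conditioning on the path up to time $t$, for which $Y_t$ is sufficient. The filtering equation [11] states that, for any function $h$ of $\theta$,

$$d\,E_th=\sum_yq_y^{-1/2}\operatorname{Cov}_t(h,\theta_y)\,d\tilde{\mathbf B}_y,$$

where $\tilde{\mathbf B}$ is a standard Brownian motion in the observation filtration. Thus $E_th$ has quadratic variation $\int\mathsf V_t(h)^2dt$.

Let $p_{\mathbf c,t}$ be the posterior distribution of $f^*(\mathbf c)$. Let $A_t$ be the expected regret of the action that uses $p_{\mathbf c(e),t}$ on each line $e$. Comparing with the Bayes action at time 1 gives

$$A_t-r=E\sum_e\sum_sp_{\mathbf c(e),t}(s)\Big(\langle\ell_s,E_1\theta_e\rangle-\min_{s'}\langle\ell_{s'},E_1\theta_e\rangle\Big)\ge0.\tag{5}$$

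Write $\theta(v)=\sum_i\sum_{z:v_i(z)=v}\theta_z$. Then

$$A_t=\sum_{s\ne s'}E\sum_{v=(\mathbf c,a)}p_{\mathbf c,t}(s')\,(\ell_{s'}-\ell_s)(a)\operatorname{Cov}_t\big(1\{f^*(\mathbf c)=s\},\theta(v)\big),\tag{6}$$

because the products of posterior means cancel between $(s,s')$ and $(s',s)$.

For a fixed linear form $g$, comparison with the estimator $Y_t/t$ gives $E\operatorname{Var}_tg\le\|g\|_q^2/t$. Hence $A_t\le C_k/\sqrt t$, and we may define

$$I(\tau)=\int_0^\tau A_t\,dt,\qquad\alpha=\sup_{0<\tau\le1}\frac{I(\tau)}{\sqrt{d\tau}}<\infty .$$

We shall prove that, for $0<\tau\le1/2$,

$$\frac1\tau\int_\tau^{2\tau}A_t\,dt\le C(1+\sqrt\alpha)\sqrt{d/\tau}.\tag{7}$$

Summing over dyadic intervals then gives $\alpha\le C(1+\sqrt\alpha)$, so $\alpha\le C$. By (5), $r\le I(1)\le C\sqrt d$, as required.

*Choice of weights.* To prove (7), fix $\tau$ and one pair $s\ne s'$ in (6). Let $\mathbb E$ denote expectation together with averaging over $t\in[\tau,2\tau]$. Put $\Delta=\ell_{s'}-\ell_s$ and

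$$b_{\mathbf c}(t)=\min\{p_{\mathbf c,t}(s),p_{\mathbf c,t}(s')\},\qquad\omega_{\mathbf c}(t)=\frac1\tau\int_0^tb_{\mathbf c}(t')\,dt',\qquad\zeta_{(\mathbf c,a)}^2=\frac{b_{\mathbf c}(t)}{\omega_{\mathbf c}(t)}.$$

Each $b_{\mathbf c}$ is either always positive or identically zero. In the latter case take $\zeta=0$. These choices determine $w,D,\nu,\beta,\eta$ and $\gamma$ at each time. We compute $\rho$ under the posterior at that time.

Each $b_{\mathbf c}$ is a supermartingale, being a minimum of two martingales. Thus $E[b_{\mathbf c}(t)/b_{\mathbf c}(t')]\le1$ for $t'\le t$ whenever $b_{\mathbf c}$ is positive. Jensen's inequality gives $1/\omega_{\mathbf c}(\tau)\le\tau^{-1}\int_0^\tau dt'/b_{\mathbf c}(t')$. Therefore

$$\mathbb E\sum_v\zeta_v^2\le d.\tag{8}$$

Apply the same argument to the supermartingale $1+\sum_ib_{\mathbf c_i(z)}\Delta(z_i)^2$, whose average over $[0,\tau]$ is $D_z(\tau)$. It shows that $R_z=D_z(2\tau)/D_z(\tau)\ge1$ has $ER_z\le2$. Since $\gamma_z=\tau\frac{d}{dt}\log D_z$, the time average of $\gamma_z$ is $\log R_z$. By Hölder's inequality, every random set $U$ that does not depend on $t$ satisfies

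$$\mathbb E\sum_{z\in U}q_z\gamma_z\le(E\,q(U))^{3/4}\Big(\sum_zq_zE\log^4R_z\Big)^{1/4}\le C(E\,q(U))^{3/4}.\tag{9}$$

We now split $\theta(v)$ in (6) into three parts:

$$\theta(v)=\theta^{\rm bad}(v)+\sum_{z\in[v]}(\theta_z-\eta_z)+\sum_{z\in[v]}\eta_z ,$$

where the first part collects the bad blocks.

*First part.* We have $\sum_v\|\theta^{\rm bad}(v)\|_q^2\le m^2$. By (2), the contribution of this part is at most $\mathbb E\sum_v\operatorname{sd}_t\theta^{\rm bad}(v)\le\sqrt{d/\tau}$.

*Second part.* Here we follow the entropy argument of Russo and Van Roy [12]. Let $h_{\mathbf c}=1\{f^*(\mathbf c)=s\}$. Itô's formula for $p\log p$ gives

$$E\int_0^1\frac{\mathsf V_t(h_{\mathbf c})^2}{p_{\mathbf c,t}(s)}\,dt\le1,$$

with the convention $0/0=0$. By Lemma 3 and (4), the second part has squared $q$-norm at most $\delta^{-1}\sum_{z\in[v]}\nu_z$. Also

$$p_{\mathbf c,t}(s')^2p_{\mathbf c,t}(s)\Delta(a)^2\le b_{\mathbf c}(t)\Delta(a)^2=\zeta_v^2w_v.\tag{10}$$

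By the Cauchy–Schwarz inequality and (9), the contribution is at most

$$C\Big(\mathbb E\sum_{\mathbf c}\frac{\mathsf V_t(h_{\mathbf c})^2}{p_{\mathbf c,t}(s)}\Big)^{1/2}\Big(\mathbb E\sum_zq_z\gamma_z\Big)^{1/2}\le C\sqrt{d/\tau}.$$

*Third part.* By (10), the contribution is at most

$$\mathbb E\sum_v\zeta_v\sqrt{w_v}\,\operatorname{sd}_t\Big(\sum_{z\in[v]}\eta_z\Big).\tag{11}$$

Let $G_e(t)=\langle\Delta,E_t\theta_e\rangle$. Equation (5) and $r\ge0$ imply $E\sum_eb_{\mathbf c(e)}(t)|G_e(1)|\le A_t$. Integrating over $t$,

$$E\sum_e\omega_{\mathbf c(e)}(2\tau)|G_e(1)|\le I(2\tau)/\tau.\tag{12}$$

Consider the martingales

$$N_z(t)=\sum_{i=1}^m\Delta(z_i)\int_\tau^t\omega_{\mathbf c_i(z)}\,dG_{e_i(z)},\qquad\tau\le t\le2\tau .$$

Each $\omega$ is adapted, continuous and nondecreasing, and each $|G_e|$ is a submartingale. Integration by parts therefore gives

$$E\Big|\int_\tau^{2\tau}\omega\,dG_e\Big|\le3E\big[\omega(2\tau)|G_e(1)|\big].$$

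By (12), $\sum_zE|N_z(2\tau)|\le C\alpha\sqrt{d/\tau}$.

By the filtering equation, the total quadratic variation of $N_z$ is $\tau q_z^2\bar\rho_z^2$, where $\bar\rho_z^2$ is the time average of $\rho_z^2$. A continuous martingale $N$ started at zero satisfies

$$\Pr(\langle N\rangle>\lambda^2)\le2E|N_{\rm final}|/\lambda .$$

This is a case of Burkholder's weak-type inequality [13], and follows by stopping when $|N|$ reaches $\lambda$. Consequently, for all $\lambda>0$,

$$\sum_zq_z\Pr(\bar\rho_z>\lambda)\le\varrho/\lambda,\qquad\text{where }\varrho=C\alpha\sqrt d/\tau .$$

Partition the good blocks into $U_0=\{\bar\rho_z\le\varrho\}$ and $U_j=\{2^{j-1}\varrho<\bar\rho_z\le2^j\varrho\}$ for $j\ge1$. Then $E\,q(U_j)\le2^{1-j}$.

For each sample path and each $t$, Lemma 5 holds under the posterior for all sets $U$ simultaneously. We may therefore apply it to the realized sets $U_j$, although they are not adapted. By the triangle inequality for sd, Hölder's inequality, (8) and (9), the quantity (11) is at most

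$$C\sum_{j\ge0}2^{-j/8}\big(d\cdot2^{-3j/4}\cdot2^j\varrho^2\big)^{1/4}=Cd^{1/4}\varrho^{1/2}\sum_{j\ge0}2^{-j/16}\le C\sqrt{\alpha d/\tau}.$$

Adding the three parts and summing over the pairs $(s,s')$ proves (7). □

### 4.4 Individual sequences

**Proof of Theorem 1(a)** Choose $0<\epsilon_0\le1/4$ with $M^{\epsilon_0/2}(1-\delta)<1$. Put $m=\lfloor\epsilon_0k\rfloor$ and $K=m+2k$. For large $k$,

$$m\,(M(1-\delta))^{K/2}\le\sqrt d.\tag{13}$$

First consider $N$ disjoint blocks, with inputs $x^{(b)}$ and independent outputs $Z^{(b)}$. Let $W_x$ be the output distribution for input block $x$. Let $P$ be the empirical distribution of the input blocks, and let $Q=\sum_xP(x)W_x$. We construct a randomized denoiser whose total regret on the cores is at most $C\sqrt{Nd}$ for large $N$.

*A preliminary estimate.* Fix a small $\epsilon>0$, depending on $k$. Set aside $\lceil N^{1/3}\rceil$ randomly chosen blocks. Invert the channel on their empirical distribution and round the result to a fixed finite net of distributions. By Hoeffding's inequality, this gives $P_0$ within $\epsilon$ of the empirical input distribution of the remaining blocks, except with probability $O_k(e^{-c_kN^{1/3}})$.

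The discarded blocks and the exceptional event cost $o(\sqrt N)$. We may therefore assume that $P_0$ is known, with $|P-P_0|\le\epsilon$. Put $q=\sum_xP_0(x)W_x$ and $\Sigma=\operatorname{diag}q$. Since $q_z\ge\delta^K$, we have $Q\le2q$ when $\epsilon$ is small.

*Gaussian approximation.* Let $\mathbf 1_z$ be the unit vector at $z$, and put

$$\theta=\sqrt N\,Q,\qquad Y=N^{-1/2}\sum_b\mathbf 1_{Z^{(b)}}+G,\qquad G\sim\mathcal N\Big(0,\Sigma+\sum_xP_0(x)W_xW_x^T\Big),$$

where $G$ is independent of the data. Then $Y$ has mean $\theta$ and covariance $2\Sigma+O_k(\epsilon)$. Convolution with $G$ turns a function bounded by one into a function with third derivatives bounded by $C_k$. Lindeberg's replacement argument thus shows that the total variation distance between the law of $Y$ and $\mathcal N(\theta,2\Sigma)$ is $O_k(\epsilon+N^{-1/2})$, uniformly in the inputs.

By scaling, Theorem 2 gives a map $u$ with regret $C\sqrt d$ under $\mathcal N(\theta,2\Sigma)$. Modify it as follows. On each line, replace any $s$ for which $\langle\ell_s,Y_e\rangle$ exceeds the minimum by more than a threshold $T_k$ with a minimizer. This increases the loss of the line by at most $(C_k|Y-\theta|-T_k)_+$. For large $T_k$, the Gaussian regret increases by at most 1.

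After this modification,

$$0\le\mathcal L(u(Y),\theta)-\min_{u'}\mathcal L(u',\theta)\le C_k(1+|Y-\theta|).$$

The right side has second moment at most $C_k$ under both laws of $Y$. So passing from one law to the other changes the expected loss by at most $C_k$ times the square root of their total variation distance. For small $\epsilon$ and large $N$, the actual $Y$ therefore satisfies

$$\sum_bE\,\mathcal L(u(Y),W_{x^{(b)}})\le N\min_f\mathcal L(f,Q)+C\sqrt{Nd}.\tag{14}$$

*Leaving one block out.* Denoise block $b$ with the action $u(Y^{(b)})$, where $Y^{(b)}=Y-N^{-1/2}\mathbf 1_{Z^{(b)}}$. This action is independent of $Z^{(b)}$. With $W=W_{x^{(b)}}$, the expected loss on the block is therefore $E\,\mathcal L(u(Y^{(b)}),W)$.

The function $\psi(y)=E_G\,\mathcal L(u(y+G),W)$ is bounded by $m$. Its second derivatives are bounded by $C_k$. Differentiating the Gaussian density gives $|\langle\nabla\psi,W\rangle|\le m(W^T\Sigma^{-1}W)^{1/2}$. Since $E\,\mathbf 1_{Z^{(b)}}=W$, Taylor's formula shows that replacing each $Y$ by $Y^{(b)}$ changes the left side of (14) by at most

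$$m\sqrt N\Big(\sum_xP(x)\sum_z\frac{W_x(z)^2}{q_z}\Big)^{1/2}+C_k\le m\sqrt{2N}\Big(\sum_z\max_xW_x(z)\Big)^{1/2}+C_k .$$

Since $W_x(z)\le(1-\delta)^K$, inequality (13) bounds this by $\sqrt{2Nd}+C_k$.

*The whole sequence.* Tile the sites $k<i\le n-k$ by cores of length $m$, leaving fewer than $m$ sites over. Divide the cores by their index modulo $\lceil K/m\rceil\le C$. Within each class the blocks are disjoint, and there are at most $n/m$ of them. Treating each class separately gives total regret at most $C\sqrt{dn/m}$ for large $n$. The regret per site is thus at most $CM^k/\sqrt{kn}$.

*Removing the randomization.* We use Ahlswede's elimination technique [14]. Reserve the first $\lceil n^{1/3}\rceil$ symbols and apply the construction to the rest. Draw $2^J$ independent realizations of the randomized denoiser, where $J=\lceil4\log_2n\rceil$. By Hoeffding's inequality and a union bound over the inputs, there is an outcome whose uniform mixture has the same expected normalized loss, up to $1/n$, on every input.

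Select from this mixture using $J$ bits. Each bit is the parity of the number of occurrences of a fixed symbol in a separate group of $\lfloor n^{1/4}\rfloor$ reserved outputs. The bits are independent, and each has bias at most $(1-2\delta)^{\lfloor n^{1/4}\rfloor}$. The resulting denoiser is deterministic, and the added normalized loss is $o(n^{-1/2})$. □

## 5 Lower Bounds

In this section the channel is balanced and the loss is non-trivial. As in [2], we start from a source at which two decisions are tied. We need its noisy windows to be nearly uniform. We also need the ties to hold given all the other output symbols, since a denoiser could otherwise beat the benchmark by looking further.

### 5.1 A source with many ties

For an integer $B$, a *tag* is a string $\mathbf t=(t_j)_{0<|j|<B}$. It *surrounds* site $i$ of $z$ if $z_{i+j}=t_j$ for all these $j$. Let $L$ be the multiple of $B$ with $L+B\le k<L+2B$.

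Given tags $\mathbf t^-,\mathbf t^0,\mathbf t^+$, call site $i$ *marked* if they surround $i-L$, $i$ and $i+L$, respectively. This is a property of the context of $i$. Divide $\mathbb Z$ into consecutive *segments* of length $B$.

**Lemma 6.** There are an integer $B$, three tags, and $s_0,s_1\in\mathcal S$ with $\Delta=\ell_{s_0}-\ell_{s_1}\ne0$, all independent of $k$, with the following property. For every large $k$ there is an input process whose output law $Q$ is finitely dependent and invariant under shifts by $B$. On every finite interval of whole segments, with $Q_{i,z}=(Q(z^{i\to a}))_{a\in\mathcal A}$:

(i) $\langle\ell_{s_0},Q_{i,z}\rangle\le\langle\ell_s,Q_{i,z}\rangle$ for all $i,z,s$.

(ii) $\langle\Delta,Q_{i,z}\rangle=0$ if $i$ is marked.

(iii) $Q_{i,z}$ is a constant vector if $\mathbf t^-$ or $\mathbf t^+$ surrounds $i$.

(iv) At each site, every window has probability between $c/d$ and $C/d$.

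(v) There is $\epsilon_k>0$, independent of the interval, such that the following holds. If $0\le\epsilon\le\epsilon_k$ and each $\phi_i$ is a function of $v_i(z)$ bounded by one, then the distribution proportional to $Q\exp(\epsilon\sum_i\phi_i)$ is the output law of some input distribution.

**Proof** See the Appendix. □

We work on an interval of whole segments containing $[1,n]$. The denoiser ignores the extra symbols. Indices $i,j$ run over $k<i,j\le n-k$.

### 5.2 A random perturbation

We use a prior indexed by a hypercube, in the manner of Assouad's method; see [15] for its use in empirical Bayes problems.

The *pattern* of a marked site $i$ is its window with the symbols at $i-L,i,i+L$ erased. The set $\mathcal T$ of patterns has size $dM^{-3(2B-1)}$. Fix a non-zero function $\chi:\mathcal A\to[-1,1]$ with $\sum_a\chi(a)=0$. For $\sigma\in\mathbb R^{\mathcal T}$, put

$$\phi_i^\sigma(z)=\sigma(\text{pattern of }i)\,\chi(z_{i-L})\,\Delta(z_i)\,\chi(z_{i+L})$$

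if $i$ is marked, and $\phi_i^\sigma(z)=0$ otherwise. Let $\Phi_i^\sigma=\sum_{|j-i|\le k}\phi_j^\sigma$.

By (iii), summing over $z_{j+L}$ shows that $E_Q\phi_j^\sigma=0$. It also shows that $E_Q\phi_i^\sigma\phi_j^\sigma=0$ for $j\ge i+2B$, because site $j+L$ then lies outside window $i$. Together with (iv), this gives

$$c\frac{|\sigma|^2}d\le E_Q(\phi_i^\sigma)^2\le C\frac{|\sigma|^2}d,\qquad E_Q(\Phi_i^\sigma)^2\le Ck\frac{|\sigma|^2}d.\tag{15}$$

Fix $b>0$ and put $\epsilon=b/\sqrt n$. For $\sigma\in\{\pm1\}^{\mathcal T}$, let $Q_\sigma=F_\sigma Q$ be the distribution proportional to $Q\exp(\epsilon\sum_i\phi_i^\sigma)$. By (v), it is an output law for large $n$. Our prior draws $\sigma$ uniformly and then draws the input from the corresponding distribution.

Write $\bar Q=\bar FQ$ for the resulting output law, and $\hat\sigma(z)$ for the posterior mean of $\sigma$. In the rest of this section, $O(\cdot)$ may depend on $k$ and $b$, but not on $n$ or $i$.

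**Lemma 7.** If $\psi$ is a function of $v_i(z)$ bounded by one, with $E_Q\psi=0$, then

$$E_{Q_\sigma}\psi=\epsilon\sum_jE_Q[\psi\phi_j^\sigma]+O(\epsilon^2).$$

Moreover, $D(Q_\sigma\|Q)\le Cb^2+o(1)$ and $E_{\bar Q}|\hat\sigma|\le Cb+o(1)$.

**Proof** Choose $R$ so that, under $Q$, two sets of windows whose centers are more than $R$ apart are independent. Obtain $F'$ and $F''$ from $F_\sigma$ by deleting the factors $e^{\epsilon\phi_j^\sigma}$ with $|j-i|\le R$ and $|j-i|\le2R$, respectively. Then

$$F_\sigma=F'+\epsilon F''\sum_{|j-i|\le R}\phi_j^\sigma+O(\epsilon^2)F_\sigma .$$

Here $F'$ is independent of $\psi$, and $F''$ is independent of the products $\psi\phi_j^\sigma$ with $|j-i|\le R$. Also $E_QF''=1+O(\epsilon)$. The first claim follows.

The normalizing constant of $Q_\sigma$ is at least one, by Jensen's inequality. Hence

$$D(Q_\sigma\|Q)\le\epsilon\sum_iE_{Q_\sigma}\phi_i^\sigma\le Cb^2+o(1).$$

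The coordinates of $\sigma$ are independent, so Pinsker's inequality gives $E_{\bar Q}|\hat\sigma|^2\le2I(\sigma;Z)\le2\max_\sigma D(Q_\sigma\|Q)$. □

Define the *saving* of a denoiser at a site to be the expected loss of $s_0$ there minus its own expected loss, under our prior. We first bound the saving available to the benchmark.

**Lemma 8.** For large $k$, there are randomized window rules $f_\sigma$ such that using $f_\sigma$ when $\sigma$ is drawn saves at least $c\epsilon-O(\epsilon^2)$ at each site.

**Proof** At a marked site $i$, use $s_1$ with probability

$$\tfrac12\big(1+\sigma(\text{pattern of }i)\chi(z_{i-L})\chi(z_{i+L})\big).$$

In all other cases use $s_0$. Given $\sigma$, the saving is $\frac12E_{Q_\sigma}[1\{i\text{ marked}\}\Delta(Z_i)+\phi_i^\sigma]$.

By (ii), Lemma 7 applies to the first term. Its leading part is linear in $\sigma$ and averages to zero.

For the second term, we average $\epsilon\sum_jE_Q\phi_i^\sigma\phi_j^\sigma$ over $\sigma$. The term $j=i$ is at least $c\epsilon$, by (15). Terms with $|j-i|\ge2B$ vanish. A remaining term receives contributions only when $i$ and $j$ have the same pattern. This leaves at most $M^{2B+3}$ possibilities for the earlier of the two windows. By (iv), these terms total at most $C\epsilon/d$ in absolute value. □

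For each input sequence, the best window rule does at least as well as any randomized one. Hence $\bar R_k(\hat X^n)$ is at least the saving in Lemma 8 minus the average saving of $\hat X^n$.

### 5.3 Arbitrary denoisers

**Proof of Theorem 1(b)** At site $i$, let $s$ be the map that the denoiser applies to $z_i$. It depends only on the other symbols, and the saving is $E_Q[\bar F\cdot(\ell_{s_0}-\ell_s)(Z_i)]$. Write

$$F_\sigma=F_\sigma e^{-\epsilon\Phi_i^\sigma}+\epsilon F_\sigma\Phi_i^\sigma+O(\epsilon^2)F_\sigma .$$

The first term does not depend on $z_i$, so its contribution is at most zero by (i). With avg denoting the average over $\sigma$, the saving is at most

$$\epsilon E_Q\big|\operatorname{avg}(F_\sigma\Phi_i^\sigma)\big|+O(\epsilon^2).$$

Delete $O(1)$ factors from each $F_\sigma$ to obtain functions $F''_\sigma=F_\sigma(1+O(\epsilon))$ that are jointly independent, under $Q$, of the symbols within distance $2k$ of $i$. By linearity,

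$$\operatorname{avg}(F''_\sigma\Phi_i^\sigma)=\Phi_i^{\sigma''},\qquad\sigma''=\operatorname{avg}(\sigma F''_\sigma).$$

Condition on $\sigma''$ and apply (15). Since $E_Q|\sigma''|=E_{\bar Q}|\hat\sigma|+O(\epsilon)$, Lemma 7 bounds the saving by $C\epsilon b\sqrt{k/d}+o(\epsilon)$, uniformly in the denoiser and the site. With Lemma 8,

$$\liminf_{n\to\infty}\sqrt n\,\bar R^*_{k,n}\ge cb-Cb^2\sqrt{k/d}.$$

Take $b$ to be a small constant multiple of $\sqrt{d/k}$. □

### 5.4 Selecting denoisers

**Proof of Theorem 1(c)** For a window rule $f$ and a window $v=(\mathbf c,a)$, let $s$ agree with $s_0$ except that $s(a)=f(\mathbf c)(a)$. Put $h_{f,v}=\ell_{s_0}-\ell_s$. Inverting the channel at site $i$ gives

$$\Pr(X_i=x,Z=z)=\mathbf\Pi(x,z_i)\sum_a\bar Q(z^{i\to a})\mathbf\Pi^{-1}(a,x).$$

So, given $Z=z$, the saving of $f$ at site $i$ is $\sum_ah_{f,v_i(z)}(a)\bar Q(z^{i\to a})/\bar Q(z)$. With $\hat\sigma=\hat\sigma(z)$, we have

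$$\frac{\bar F(z^{i\to a})}{\bar F(z)}=1+\epsilon\big(\Phi_i^{\hat\sigma}(z^{i\to a})-\Phi_i^{\hat\sigma}(z)\big)+O(\epsilon^2).$$

By (i), the conditional saving is therefore at most $\epsilon\,\xi_i(f,\hat\sigma)+O(\epsilon^2)$, where

$$\xi_i(f,\sigma)=\sum_ah_{f,v_i(z)}(a)\frac{Q(z^{i\to a})}{Q(z)}\big(\Phi_i^\sigma(z^{i\to a})-\Phi_i^\sigma(z)\big).$$

Fix $f$ and $\sigma$, and take expectations under $Q$. A term $\phi_j^\sigma$ with $j\ge i+2B$ contributes zero, by summing over $z_{j+L}$ and using (iii). For $j\le i-2B$, sum over $z_{j-L}$ instead. Fewer than $4B$ terms remain, so (15) gives

$$|E_Q\xi_i(f,\sigma)|\le C|\sigma|/\sqrt d.\tag{16}$$

Next we show that

$$\frac1n\sum_i\big(\xi_i(f,\sigma)-E_Q\xi_i(f,\sigma)\big)\to0\tag{17}$$

in $Q$-probability. The quantity $Q(z^{i\to a})/Q(z)$ is a ratio of conditional probabilities that are at least $\delta$. By martingale convergence and periodicity, it can be approximated arbitrarily well in $L^1(Q)$ by functions of a bounded neighborhood of $i$, uniformly over sites away from the ends. For such functions, the law of large numbers follows from finite dependence. This proves (17).

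There are finitely many $f$, and $\xi_i$ is linear in $\sigma$. So (17) holds uniformly over $f$ and $\sigma\in[-1,1]^{\mathcal T}$. Since $D(\bar Q\|Q)$ is bounded, (17) also holds in $\bar Q$-probability, and by boundedness in $L^1(\bar Q)$.

We may thus substitute the selected rule and $\hat\sigma$. By (16) and Lemma 7, the average saving of any selecting denoiser is at most $C\epsilon b/\sqrt d+o(\epsilon)$. Hence

$$\liminf_{n\to\infty}\sqrt n\,\bar R^{\rm sel}_{k,n}\ge cb-Cb^2/\sqrt d .$$

Take $b$ to be a small constant multiple of $\sqrt d$. □

## 6 Discussion

By the Cauchy–Schwarz inequality,

$$\Big(\sum_a\sqrt{\mathbf P^{*T}(\pi_a\odot\pi_a)}\Big)^{2k}\le(M(1-\delta))^k .$$

Theorem 1(b) therefore proves the conjecture of [2] for balanced channels, with an exponential margin. Theorem 1(a) shows that the new bound can be improved only by a constant factor.

The two regrets can have different orders in $k$. Take the binary symmetric channel with crossover probability $0<p<1/2$, and let $\mathbf\Lambda(0,1)=1-p$ and $\mathbf\Lambda(1,0)=p$, with zero loss for correct decisions. Under the uniform input distribution the two decisions at output 1 are tied. The first bound in (1) then gives $\hat R_k=\Omega(2^k/\sqrt n)$ for every denoiser, whereas $\bar R^*_{k,n}$ has order $2^k/\sqrt{kn}$. In particular, Theorem 6 of [2] does not extend to $\bar R_k$.

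Our results have three limitations. They let $n$ tend to infinity with $k$ fixed, and so do not cover windows of length comparable to $\log n$. The denoiser in Theorem 1(a) comes from the minimax theorem, and we do not give an efficient algorithm. Finally, we do not determine the exact order for unbalanced channels or for channels with zero entries.

## Appendix: Proof of Lemma 6

Let $s_0$ minimize $\langle\ell_s,\mathbf 1\rangle$, where $\mathbf 1$ is the all-ones vector. Define the convex cone

$$\mathcal C=\{y\in\mathbb R^M:\langle\ell_{s_0},y\rangle\le\langle\ell_s,y\rangle\text{ for all }s\}.$$

Suppose first that another minimizer $s_1$ has $\ell_{s_1}\ne\ell_{s_0}$. Take the input *i.i.d.* with distribution $\mathbf P_u$, with $B=2$ and any tags. Properties (i)–(iv) are immediate, and the proof of (v) given below applies. We may therefore assume that $\mathbf 1$ is interior to $\mathcal C$.

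Some row of $\mathbf\Pi$ lies outside $\mathcal C$. Otherwise, since $\mathbf\Pi$ has positive entries, each $s_0(a)$ would be a best reconstruction for every input symbol, and the loss would be trivial. Move from $\mathbf P_u$ toward the corresponding point mass. We reach a strictly positive distribution $\mathbf P^*$ whose output distribution lies on the boundary of $\mathcal C$. Write this output distribution as $(\mathbf 1+V)/M$.

Choose $s_1$ with $\Delta=\ell_{s_0}-\ell_{s_1}\ne0$ and $\langle\Delta,\mathbf 1+V\rangle=0$. By convexity,

$$\mathbf 1+\lambda V+y\in\mathcal C\quad\text{whenever }0\le\lambda\le1\text{ and }|y|\le c(1-\lambda).\tag{18}$$

The *reference input* is *i.i.d.* with distribution $\mathbf P_u$. Under it, let $Tg(z)=E[g(X)\mid Z=z]$. This operator acts coordinatewise and is invertible. Put $r_0=\mathbf P^*/\mathbf P_u-1$ and $r_-=r_+=1$. Then $Tr_0=V$ and $\min r_0>-1$.

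Fix a small constant $\iota>0$, specified below. In the construction and the proof of (i), asymptotic notation refers to $B\to\infty$, with constants independent of $B$ and $k$. We finally fix $B$ large enough.

*Detecting tags.* For $\alpha\in\{-,0,+\}$ and $1\le p\le B$, the *template* $(\alpha,p)$ assigns the symbol $t^\alpha_{j-p}$ to each position $j\ne p$ of a segment. Position $p$ is its *hole*.

Choose the tags so that any two distinct templates agree in at most $0.6B$ positions. Uniformly random tags have this property with high probability. Indeed, for each pair of templates the agreements are independent and have probability $1/M$, so Hoeffding's inequality and a union bound apply.

For a noisy segment $z$, let $\bar u_{\alpha p}(z)$ be the fraction of the $B-1$ positions at which it agrees with template $(\alpha,p)$. Let $u_{\alpha p}=T^{-1}\bar u_{\alpha p}$. This is an average of bounded single-letter functions of the input, and it does not involve $x_p$. Let $\lambda_{\alpha p}(u)$ be the truncation to $[0,1+\iota]$ of

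$$\min\Big\{u_{\alpha p},\;8\Big(u_{\alpha p}-\max_{(\alpha',p')\ne(\alpha,p)}u_{\alpha'p'}\Big)-1\Big\}.$$

These functions are Lipschitz in the maximum norm, and at most one is non-zero at any point.

We claim that there are functions on input segments of the form

$$g_\alpha(x)=\sum_p\lambda_{\alpha p}(u(x))\,r_\alpha(x_p)+O(e^{-cB})\tag{19}$$

such that $G_\alpha=Tg_\alpha$ satisfies the following, uniformly in $z$.

(A1) $G_\alpha(z)=\sum_p\lambda_{\alpha p}(\bar u(z))\,Tr_\alpha(z_p)+o(1)$.

(A2) If $\bar u_{\alpha'p}(z)\ge0.99$, then $G_\alpha(z)=1\{\alpha=\alpha'\}\,\bar u_{\alpha'p}(z)\,Tr_\alpha(z_p)+O(e^{-cB})$. The error is zero if $\bar u_{\alpha'p}(z)=1$.

(A3) $g_\alpha$ has mean zero under the reference input.

First take (19) without its error term. Given $Z=z$, each $u_{\alpha p}(X)$ concentrates around $\bar u_{\alpha p}(z)$, by Hoeffding's inequality. A union bound and the Lipschitz property give (A1).

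If $\bar u_{\alpha'p}(z)\ge0.99$, all other coordinates of $\bar u(z)$ are at most $0.62$. Except with conditional probability $O(e^{-cB})$, we then have $\lambda_{\alpha'p}(u(X))=u_{\alpha'p}(X)$, and all other $\lambda$'s vanish. Without conditioning, all coordinates of $u(X)$ concentrate around $1/M$, so all $\lambda$'s vanish except with probability $O(e^{-cB})$. Thus (A2) and (A3) hold up to errors $O(e^{-cB})$.

It remains to meet $3BM+1$ linear conditions exactly: the values of $G_\alpha$ on the segments that match a template, and the mean. Use as corrections the constant function and the $3BM$ functions $\lambda_{\alpha'p}(u(x))\,(T^{-1}\mathbf 1_a)(x_p)$. By the same estimates, the matrix of this linear system is, up to entries $O(e^{-cB})$, an identity matrix with one column replaced by ones. It is therefore invertible, and the required correction is uniformly $O(e^{-cB})$. This proves the claim.

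*The source.* Attach to each reference input segment $x$ a random label $h\in\{-,0,+\}$. If some $\lambda_{\alpha p}(u(x))$ is non-zero, give the label $\alpha$ probability $1-2\iota$. Otherwise give that probability to the label $0$. Each other label has probability $\iota$. Call these probabilities $\mu(h|x)$, and put

$$\tilde g_\alpha(x,h)=g_\alpha(x)\,1\{h=\alpha\}/\mu(\alpha|x).$$

A *triple* consists of three segments whose starting points are spaced $L$ apart. To a triple $t$ associate the factor

$$1+\tilde g_-(\text{left segment})\;\tilde g_0(\text{middle segment})\;\tilde g_+(\text{right segment}).\tag{20}$$

Since $\min r_0>-1$, equation (19) shows that this factor lies in $[c,C]$ when $\iota$ is small and $B$ is large.

On a finite set of segments, take the product of (20) over all triples in the set as a density with respect to the labeled reference input. Two distinct triples that share a segment require different labels there. So the product expands as a sum over families of pairwise disjoint triples. By (A3), integrating out a segment removes exactly the terms that involve it.

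These densities therefore define a consistent family of probability distributions. The resulting process is invariant under shifts by $B$. It is finitely dependent, because sets of segments that are not joined by any triple are independent.

Let $\omega_t$ be the product $G_-G_0G_+$, evaluated on the three noisy segments of $t$. For a set $S$ of triples, let $\Xi(S)$ be the sum of $\prod_t\omega_t$ over all families of pairwise disjoint triples in $S$. The density of $Q$ with respect to the uniform distribution is $\Xi(S)$, where $S$ is the set of all triples in the interval. The recursion and the induction used below are standard for such partition functions; see [16].

*Proof of (ii)–(iv).* If $i$ is marked, the segments containing $i-L,i,i+L$ match templates of types $-,0,+$. By (A2), every other triple that meets one of them has weight zero. Hence $Q_{i,z}$ is proportional to $\mathbf 1+V$, which gives (ii).

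Under the hypothesis of (iii), (A2) shows that none of the $G_\alpha$ depends on $z_i$. This gives (iii).

A window is covered by an interval of at most $2L/B+6$ segments, which contains at most six triples. The density on that interval is bounded above and below by constants. This gives (iv).

*Proof of (i).* The quantity $\Xi(S)$ is a conditional expectation of a product of factors (20). Adding one triple to $S$ therefore changes it by a factor in $[c,C]$. Let $\mathcal N(t)$ be the set of at most four other triples that meet $t$. For $t\notin S$,

$$\Xi(S\cup\{t\})=\Xi(S)+\omega_t\,\Xi(S\setminus\mathcal N(t)).$$

This gives $\Xi(S\cup\{t\})/\Xi(S)=1+O(|\omega_t|)$. Substituting that estimate back, the same ratio equals $1+\omega_t+O(\sum_{t'\in\mathcal N(t)}|\omega_t\omega_{t'}|)$.

Add last the at most three triples that contain site $i$. As a function of $z_i$, the probability $Q(z)$ is then proportional to

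$$1+\sum_{t\ni i}\omega_t+O\Big(\sum_{t\ni i}\sum_{t'\in\mathcal N(t)}|\omega_t\omega_{t'}|\Big).\tag{21}$$

By (A1), in each segment at least two of $G_-,G_0,G_+$ are $o(1)$. Also, changing $z_i$ changes the values $\lambda_{\alpha p}(\bar u)$ by $O(1/B)$ in total. Hence (21) equals

$$1+\lambda V(z_j)+o(1),$$

where $\lambda\in[0,1]$ and the site $j$ can be chosen independently of $z_i$. Either $\lambda=0$, or $\lambda$ is the product of three values $\lambda_{\alpha p}(\bar u)$, of types $-,0,+$, on one triple $t\ni i$. In the latter case $j$ is the hole of the middle template.

If $j\ne i$ or $\lambda\le0.99$, then (18) gives $Q_{i,z}\in\mathcal C$ for large $B$.

Otherwise all three agreement fractions exceed $0.99$, and they do not depend on $z_i$. For large $B$, $\lambda$ is their product. By (A2), every triple in $\mathcal N(t)$ has weight $O(e^{-cB})$, so (21) equals $1+\lambda V(z_i)+O(e^{-cB})$. If $\lambda=1$, the error is zero. If $\lambda<1$, then $1-\lambda\ge1/B$. In both cases (18) gives $Q_{i,z}\in\mathcal C$ for large $B$. This proves (i).

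*Proof of (v).* The channel is invertible, so multiplication of the output measure by $e^{\epsilon\phi_j}$ corresponds to a linear operator $A_j$ on signed input measures. These operators commute. Each acts only on the coordinates in window $j$, and its matrix there is the identity plus $O_k(\epsilon)$. We must show that their product preserves the positivity of our input distribution.

Fix the labels. The joint probability $P$ of the input and these labels is a product of positive factors. Each factor has range bounded in terms of $k$, and is bounded above and below by constants. For a set $S$ of sites, put $P_S=\prod_{j\in S}A_jP$. We show by induction on $|S|$ that

$$P_S>0\quad\text{and}\quad\tfrac12\le\frac{P_{S\cup\{j\}}}{P_S}\le2\qquad(j\notin S).$$

Obtain $S'$ from $S$ by removing every site whose window meets a factor that also meets window $j$. At most $C_k$ sites are removed. The factors meeting window $j$ can be pulled out of $P_{S'}$, and what remains does not depend on that window. So changing the input inside window $j$ changes $P_{S'}$ by a factor of at most $C_k$.

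By the induction hypothesis, the same holds for $P_S$, with a larger $C_k$. Therefore $A_jP_S=P_S(1+O_k(\epsilon))$. This closes the induction for $\epsilon\le\epsilon_k$, with $\epsilon_k$ independent of the interval. Summing over the labels and normalizing gives the required input distribution. □
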